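\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tub}{Tub}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Rao-Blackwellized\\ Score Expansion on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

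\begin{abstract}
We consider data on a compact submanifold $M\subset\R^D$, observed with ambient
Gaussian noise of scale $\sigma$. \citet{rawal} expanded the conditional mean of
the tangent denoising target, given the nearest point of $M$, with a uniform
$O(\sigma^4)$ error. We give a short proof of this theorem under the same
hypotheses and with the same error. The inverse function theorem shows that an
expansion exists. Its coefficients can then be found by integrating against test
fields, which takes only three terms of a geometric series. The metric, the
volume form and the tube Jacobian are never expanded. The proof also shows that
the two extrinsic bias terms of the theorem are the two halves of a single
divergence.
\end{abstract}

\section{Introduction}

Denoising score matching (DSM) regresses the residual $(Z-X)/\sigma^2$ on a noisy
observation $X=Z+\sigma\xi$ of a data point $Z$. Suppose that $Z$ has density $q$
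on a submanifold $M$, and let $\pi(X)$ be the point of $M$ nearest to $X$.
Averaging the tangent part of the residual given $\pi(X)$ produces a vector field
$r_\sigma$ on $M$. The main theorem of \citet[Theorem~5.2]{rawal} says that
$r_\sigma$ equals the Riemannian score $\nabla_M\log q$, plus an explicit bias of
order $\sigma^2$, plus $O(\sigma^4)$. The bias consists of a smoothing term, a
curvature operator $A$ applied to the score, and a drift built from the second
fundamental form and its covariant derivative.

The original proof works at one point of $M$ at a time. Since the drift involves
third derivatives of the embedding, each factor of the posterior density has to
be expanded to cubic order in a chart, and the result translated back into
intrinsic terms. This prompts a question: \emph{Can the bias be found without
expanding the posterior?}

It can, because the existence of the expansion and the values of its coefficients
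may be established separately. Existence is easy at a fixed point, and the values
are easy after integration over $M$. Our contributions are as follows.
\begin{enumerate}
\item We prove the full expansion from Taylor's theorem, the inverse function
theorem and the classical formula $D\pi=(I-W_u)^{-1}P_T$, where $W_u$ is the
Weingarten operator. All curvature terms come from
$(I-W_u)^{-1}=I+W_u+W_u^2+\cdots$.
\item We obtain the whole extrinsic bias in the form $\sigma^2q^{-1}\Div_M(qA)$.
In particular, the drift is the divergence of the curvature operator.
\end{enumerate}

\section{Relation to Prior Work}

\paragraph{The original proof.}
The target $r_\sigma$ and its expansion are due to \citet{rawal}, whose
Appendix~F contains the only earlier proof we know. We keep two of its
ingredients: the tube formula for the conditional law, and Taylor expansion under
a Gaussian integral. We do not need its cubic expansions of the graph Jacobian
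and of the fiber factor, the contraction of the resulting cubic forms, or the
comparison of coordinate derivatives with the covariant Hessian and the
Laplace--Beltrami operator. No result of that paper is assumed here.

\paragraph{Small-noise expansions.}
\citet{liyao} and \citet{brosse} expand the smoothed density and its ambient
score near a submanifold; the latter allow boundaries and corners. Closer to our
setting, \citet{chen} use graph charts to expand the density of the projected
observation to second order, for compactly supported noise. That density
corresponds to the denominator $f_\sigma$ below, whereas the extrinsic bias comes
from the numerator.

\paragraph{Integration by parts.}
Turning a score into a divergence is the idea behind Stein's identity
\citep{stein} and score matching \citep{hyvarinen}; see \citet{vincent} for its
denoising form. Studying integrals over fibers through test functions that are
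constant on the fibers is standard in free-energy calculations
\citep[e.g.,][]{legoll}. Proving first that an expansion exists, and identifying
its coefficients afterwards, is familiar from heat-kernel asymptotics
\citep{gilkey}.

\paragraph{Calculus of the nearest-point projection.}
We rely on classical facts about tubes \citep{federer,dudek,leobacher}. That
composition with $\pi$ turns the intrinsic divergence and Laplacian into their
Euclidean counterparts along $M$ underlies the closest point method
\citep{ruuth,marz}. Lemma~\ref{lem:laplace} reproves these two identities and
takes one further Laplacian of the divergence.

\section{Setup}
\label{sec:setup}

Our hypotheses are those of \citet{rawal}. The set $M\subset\R^D$ is a compact
$C^6$ submanifold without boundary, of dimension $d<D$, and $q\in C^6(M)$ is a
strictly positive probability density. Integrals over $M$ are taken against
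Riemannian volume. We observe
\[
 X=Z+\sigma\xi,\qquad Z\sim q,\qquad \xi\sim\mathcal N(0,I_D),
\]
with $Z$ and $\xi$ independent, and we write $\phi_\sigma$ for the density of
$\sigma\xi$. Fix $0<r_0<\reach(M)$. As in the original, conditional expectations
are taken on the event that $X$ lies in the open tube $\Tub_{r_0}(M)$, where the
nearest-point projection $\pi$ is defined.

We write $P_T(z)$ for the orthogonal projection onto $T_zM$, $\II$ for the second
fundamental form, $H=\tr\II$ for the mean curvature vector, $W_u$ for the
Weingarten operator of $u\in N_zM$, and $\Ric^\sharp$ for the Ricci endomorphism.
The operators $\nabla,\Div,\Delta$ are Euclidean, and $\nabla_M,\Div_M,\Delta_M$
are Riemannian. Appendix~\ref{app:geometry} lists the standard facts we use.

\begin{definition}[Rao-Blackwellized tangent target]
Put $T_\sigma\doteq\sigma^{-2}P_T(\pi(X))(Z-X)$ and
$r_\sigma(z)\doteq\E[T_\sigma\mid\pi(X)=z]$.
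\end{definition}

\paragraph{A ratio of fiber integrals.}
Let $B_z\doteq\{u\in N_zM:\norm u<r_0\}$, and give $M\times B_z$ the measure
$d\mu_z(y,u)\doteq q(y)\det(I-W_u)\,dy\,du$. By the tube formula
\eqref{eq:tube} and Bayes' rule, $r_\sigma=m_\sigma/f_\sigma$, where
\begin{equation}
 f_\sigma(z)\doteq\int\phi_\sigma(z+u-y)\,d\mu_z,
 \qquad
 m_\sigma(z)\doteq\int\frac{P_T(z)(y-z)}{\sigma^2}\,\phi_\sigma(z+u-y)\,d\mu_z.
 \label{eq:fm}
\end{equation}
Parametrizing $B_z$ by a local orthonormal normal frame shows that $f_\sigma>0$
and $m_\sigma$ are continuous in $z$. Thus $m_\sigma/f_\sigma$ is the continuous
version of $r_\sigma$, and our estimates hold for it at every point.

\section{Extrinsic $\sigma^2$ Correction}

\subsection{Affine Case}

The flat model shows what to expect. On an affine $d$-plane, the density
$f_\sigma$ of $\pi(X)$ is the $d$-dimensional Gaussian convolution of $q$, and
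Tweedie's formula \citep{efron} reads $m_\sigma=\nabla f_\sigma$. Hence, locally
uniformly and with derivatives taken in the plane,
\[
 f_\sigma=q+\tfrac{\sigma^2}2\Delta q+O(\sigma^4),\qquad
 m_\sigma=\nabla q+\tfrac{\sigma^2}2\nabla\Delta q+O(\sigma^4).
\]
We will see that curvature leaves the first formula unchanged and adds one
divergence to the second.

\subsection{General Case}

For orthonormal bases $(e_i)$ of $T_zM$ and $(n_\alpha)$ of $N_zM$, set
\begin{align}
 A&\doteq\sum_\alpha W_{n_\alpha}^2-\tfrac12W_H=\tfrac12W_H-\Ric^\sharp,
 \label{eq:A}\\
 \mathcal C_M&\doteq\nabla_M\norm{\II}^2-\tfrac12\nabla_M\norm H^2
 +\sum_iW_{\nabla^\perp_{e_i}H}\,e_i.
 \label{eq:C}
\end{align}
The two expressions for $A$ agree by the Gauss equation.

\begin{theorem}[{Extrinsic $\sigma^2$ correction; \citealp[Theorem~5.2]{rawal}}]
\label{thm:main}
In the setting of Section~\ref{sec:setup}, as $\sigma\to0^+$,
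\begin{equation}
 r_\sigma=\nabla_M\log q
 +\sigma^2\bigl[b_q+g_M^{\mathrm{ext}}+g_M^{\mathrm{inh}}\bigr]+O(\sigma^4)
 \label{eq:main}
\end{equation}
uniformly on $M$, where
\begin{gather*}
 b_q=\tfrac12\nabla_M\bigl[\Delta_M\log q+\norm{\nabla_M\log q}^2\bigr],\\
 g_M^{\mathrm{ext}}=\bigl(\tfrac12W_H-\Ric^\sharp\bigr)\nabla_M\log q,
 \qquad
 g_M^{\mathrm{inh}}=\tfrac12\mathcal C_M.
\end{gather*}
\end{theorem}

The argument uses one Gaussian estimate twice. With $\pi(X)$ held fixed, the
estimate shows that $f_\sigma$ and $m_\sigma$ have uniform expansions in
$\sigma^2$, whose coefficients we leave unevaluated. With $Z$ held fixed, it
computes the integrals of those coefficients against test functions and test
fields, and so determines them. The complete proof is in
Appendix~\ref{app:proof}.

\begin{remark}[The extrinsic terms]
(i) The proof gives
\[
 g_M^{\mathrm{ext}}+g_M^{\mathrm{inh}}=q^{-1}\Div_M(qA),
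 \qquad g_M^{\mathrm{inh}}=\Div_MA .
\]
(ii) The formulas show that $g_M^{\mathrm{ext}}$ vanishes where the score does,
that $g_M^{\mathrm{inh}}$ does not depend on $q$ and vanishes where
$\nabla^\perp\II=0$, and that both vanish if $\II\equiv0$.
(iii) The original statement says that $g_M^{\mathrm{inh}}$ vanishes ``exactly
when'' $\nabla^\perp\II_z=0$. This must be read as a sufficient condition only.
A plane curve of curvature $\kappa$ has $A=\kappa^2/2$ and
$g_M^{\mathrm{inh}}=\kappa\kappa'e_1$, which is also zero at an inflection point
with $\kappa'\neq0$.
\end{remark}

\subsection{Hyperspheres}

\begin{corollary}[{\citealp[Corollary~5.4]{rawal}}]
On the unit sphere $S^d\subset\R^{d+1}$, the $\sigma^2$ coefficient in
\eqref{eq:main} is $b_q+(1-\tfrac d2)\nabla_M\log q$.
\end{corollary}

\begin{proof}
For the outward unit normal $n$ we have $W_n=-I$ and $H=-dn$. So
$A=(1-\tfrac d2)I$ and $\Div_MA=0$.
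\end{proof}

Our proof gives a reason for the cancellation on $S^2$. At a point $x=z+u$ near
the sphere, $(I-W_u)^{-1}$ is multiplication by $1/\norm x$, and $2A$ arises as
the Laplacian of this function on the sphere. In $\R^3$ the function is harmonic.

\section{Discussion}

\paragraph{Where the cubic terms went.}
The bias contains a derivative of the curvature, which a pointwise calculation
has to extract from the third-order jet of the embedding. After integration
against a test field, that derivative falls on the test field. The undifferentiated
operator $A$ is then all that has to be computed, and an integration by parts at
the end restores the derivative.

\paragraph{Limitations and open directions.}
As in the original theorem, the constant in the remainder is not explicit, and it
depends on $M$, $q$ and $r_0$. Both halves of the proof use the absence of a
boundary. It would be interesting to combine the test-field calculation with the
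boundary-layer expansions of \citet{brosse}.

\appendix

\section{Standard Facts from Riemannian Geometry}
\label{app:geometry}

\paragraph{Gauss and Codazzi equations.}
The Weingarten operator is given by $\ip{W_uv}{v'}=\ip{\II(v,v')}{u}$. It is
symmetric and depends linearly on $u$. For a submanifold of Euclidean space,
$\Ric^\sharp=W_H-\sum_\alpha W_{n_\alpha}^2$ (Gauss), and $\nabla^\perp\II$ is
symmetric in its three arguments (Codazzi). See \citet[Chapter~6]{docarmo}.

\paragraph{Tubular coordinates.}
A point $x$ at distance less than $\reach(M)$ from $M$ is uniquely of the form
$z+u$ with $z\in M$, $u\in N_zM$ and $\norm u<\reach(M)$, and then $\pi(x)=z$. On
the set of such points $\pi$ is $C^5$, and
\begin{equation}
 D\pi(z+u)=(I-W_u)^{-1}P_T(z),\qquad dx=\det(I-W_u)\,du\,dz.
 \label{eq:tube}
\end{equation}
See \citet{federer} and \citet[Theorems~2 and~C]{leobacher}. Both formulas come
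from the identity $P_T(z)\dot x=(I-W_u)\dot z$ along a curve $x=z+u$.

\paragraph{The ambient Laplacian along $M$.}
If $G$ is $C^2$ near $M$, then at points of $M$
\begin{equation}
 \Delta G=\Delta_M(G|_M)-DG[H]+\sum_\alpha D^2G[n_\alpha,n_\alpha].
 \label{eq:split}
\end{equation}
Indeed, the second derivative of $G$ along the geodesic with velocity $e_i$ is
$D^2G[e_i,e_i]+DG[\II(e_i,e_i)]$, and these second derivatives sum to
$\Delta_M(G|_M)$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{A Gaussian Estimate}

\begin{lemma}[Gaussian averages]
\label{lem:gauss}
Let $\nu$ be a signed measure on $\R^D$ of total variation at most $K$. Suppose
that on the ball $\{\norm x<\varepsilon\}$ it has a density $w$ with
$\norm w_{C^5}\le K$. Then, for $0<\sigma\le1$,
\begin{align*}
 \int\phi_\sigma\,d\nu&=w(0)+\tfrac{\sigma^2}2\Delta w(0)+O(\sigma^4),\\
 \int\frac{x}{\sigma^2}\,\phi_\sigma\,d\nu
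 &=\nabla w(0)+\tfrac{\sigma^2}2\Delta\nabla w(0)+O(\sigma^4),
\end{align*}
with constants depending only on $D$, $K$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $w$ at $0$ of degree four. Replacing $\nu$ by
$p(x)\,dx$ changes both integrals by $O(\sigma^4)$, because $w-p=O(\norm x^5)$ in
the ball and the contributions from outside it are exponentially small. For
$p(x)\,dx$ the first formula holds because the Gaussian has covariance
$\sigma^2I$ and vanishing odd moments. The second is the first applied to
$\nabla p$, since $\int\sigma^{-2}x\,\phi_\sigma\,p\,dx=\int\phi_\sigma\nabla p\,dx$.
\end{proof}

\subsection{Existence of the Expansion}

\begin{lemma}[Uniform expansion]
\label{lem:exist}
There are continuous functions $f^{(0)},f^{(1)}$ and continuous tangent fields
$m^{(0)},m^{(1)}$ such that, uniformly on $M$,
\[
 f_\sigma=f^{(0)}+\sigma^2f^{(1)}+O(\sigma^4),\qquad
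 m_\sigma=m^{(0)}+\sigma^2m^{(1)}+O(\sigma^4).
\]
\end{lemma}

\begin{proof}
We take the noise as the variable of integration. Let $\nu_z$ be the image of
$\mu_z$ under $\Theta_z(y,u)\doteq z+u-y$. This measure does not depend on
$\sigma$, its mass is bounded uniformly in $z$, and \eqref{eq:fm} becomes
\[
 f_\sigma(z)=\int\phi_\sigma\,d\nu_z,\qquad
 m_\sigma(z)=-P_T(z)\int\frac{x}{\sigma^2}\,\phi_\sigma\,d\nu_z .
\]

The differential of $\Theta_z$ at $(z,0)$ is the isometry $(v,n)\mapsto n-v$ from
$T_zM\oplus N_zM$ onto $\R^D$. In a fixed finite atlas of the compact manifold
$M$ and orthonormal coordinates on $N_zM$, the $C^6$ norm of $\Theta_z$ and the
$C^5$ norm of the density of $\mu_z$ are bounded independently of $z$. The inverse
function theorem therefore gives $\delta\in(0,r_0)$ and
$\varepsilon\in(0,\delta/2)$, independent of $z$, such that $\Theta_z$ maps
$\{\norm{y-z}<\delta,\ \norm u<\delta\}$ diffeomorphically onto a set containing
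the ball $\{\norm x<\varepsilon\}$, with inverse uniformly bounded in $C^6$.

No other point of $M\times B_z$ is mapped into this ball. Indeed, if $x=z+u-y$,
then $\norm u\le\norm x$, because $z$ is the point of $M$ nearest to $z+u$; hence
also $\norm{y-z}\le2\norm x$. By a change of variables, $\nu_z$ thus has a density
$w_z$ on the ball whose $C^5$ norm is bounded uniformly in $z$.

Lemma~\ref{lem:gauss} now gives both expansions, with bounded coefficients. The
functions $f^{(0)}$ and $f^{(1)}$ are continuous, being the uniform limits of
$f_\sigma$ and $(f_\sigma-f^{(0)})/\sigma^2$. The same reasoning applies to
$m^{(0)}$ and $m^{(1)}$.
\end{proof}

\subsection{Identification of the Coefficients}

Let $\psi$ be a $C^5$ function and $V$ a $C^5$ tangent field on $M$. Put
$\bar\psi\doteq\psi\circ\pi$ and $\bar V\doteq V\circ\pi$ on $\Tub_{r_0}(M)$, and
extend both by zero. We regard the covariant derivative $\nabla_MV$ as an
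endomorphism of each tangent space.

\begin{lemma}[Test functions and fields]
\label{lem:laplace}
At points of $M$,
\[
 \Delta\bar\psi=\Delta_M\psi,\qquad
 \Div\bar V=\Div_MV,\qquad
 \Delta\Div\bar V=\Delta_M\Div_MV+2\tr(A\nabla_MV).
\]
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:split}, since $\bar\psi$ is constant in
normal directions. Let $G\doteq\Div\bar V$. The chain rule and \eqref{eq:tube}
give $D\bar V(z+u)=dV_z\,(I-W_u)^{-1}P_T(z)$. Taking the trace and using
$P_T(z)\,dV_z=\nabla_MV(z)$, we find
\[
 G(z+u)=\tr\bigl[(I-W_u)^{-1}\nabla_MV(z)\bigr]
 =\tr\bigl[(I+W_u+W_u^2+\cdots)\nabla_MV(z)\bigr].
\]
So on $M$ we have $G=\Div_MV$, $DG[H]=\tr(W_H\nabla_MV)$ and
$D^2G[n_\alpha,n_\alpha]=2\tr(W_{n_\alpha}^2\nabla_MV)$. Substitute these into
\eqref{eq:split} and compare with \eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrate \eqref{eq:fm} over $z$ against $\psi$ and $V$. By \eqref{eq:tube}, the
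variables $(z,u)$ recombine into a single point $z+u=y+x$ of the tube, and the
determinant disappears:
\begin{align*}
 \int_M\psi f_\sigma
 &=\int_Mq(y)\int_{\R^D}\bar\psi(y+x)\,\phi_\sigma(x)\,dx\,dy,\\
 \int_M\ip V{m_\sigma}
 &=-\int_Mq(y)\int_{\R^D}\frac{\ip{x}{\bar V(y+x)}}{\sigma^2}\,
 \phi_\sigma(x)\,dx\,dy.
\end{align*}
As functions of $x$, both $\bar\psi(y+x)$ and the components of $\bar V(y+x)$ are
bounded in $L^1(\R^D)$ and in $C^5(\{\norm x<r_0\})$, uniformly in $y\in M$.
Apply Lemma~\ref{lem:gauss} to the inner integrals, then
Lemma~\ref{lem:laplace}, and then integrate by parts on $M$. Since $A$ is
symmetric, this gives
\begin{align*}
 \int_M\psi f_\sigma
 &=\int_Mq\bigl(\psi+\tfrac{\sigma^2}2\Delta_M\psi\bigr)+O(\sigma^4)
 =\int_M\psi\bigl(q+\tfrac{\sigma^2}2\Delta_Mq\bigr)+O(\sigma^4),\\
 \int_M\ip V{m_\sigma}
 &=-\int_Mq\bigl(\Div_MV+\tfrac{\sigma^2}2\Delta_M\Div_MV
   +\sigma^2\tr(A\nabla_MV)\bigr)+O(\sigma^4)\\
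 &=\int_M\bigl\langle V,\ \nabla_Mq+\tfrac{\sigma^2}2\nabla_M\Delta_Mq
   +\sigma^2\Div_M(qA)\bigr\rangle+O(\sigma^4).
\end{align*}
For fixed $\psi$ and $V$, compare the coefficients of $1$ and $\sigma^2$ with
those of Lemma~\ref{lem:exist}. A continuous function or tangent field is
determined by its integrals against all such $\psi$ or $V$. The \emph{uniform}
expansions of Lemma~\ref{lem:exist} must therefore be
\begin{equation}
\begin{split}
 f_\sigma&=q+\tfrac{\sigma^2}2\Delta_Mq+O(\sigma^4),\\
 m_\sigma&=\nabla_Mq+\tfrac{\sigma^2}2\nabla_M\Delta_Mq
 +\sigma^2\Div_M(qA)+O(\sigma^4).
\end{split}
\label{eq:expansions}
\end{equation}
As $\min_Mq>0$, we may divide to obtain, uniformly on $M$,
\[
 r_\sigma=\nabla_M\log q
 +\sigma^2\Bigl[\tfrac12\nabla_M\frac{\Delta_Mq}q+A\nabla_M\log q+\Div_MA\Bigr]
 +O(\sigma^4).
\]
The first term in brackets is $b_q$, because
$\Delta_Mq/q=\Delta_M\log q+\norm{\nabla_M\log q}^2$. The second is
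$g_M^{\mathrm{ext}}$, by \eqref{eq:A}.

It remains to write the third term in the notation \eqref{eq:C}. Use an
orthonormal frame, sum over repeated indices, and denote covariant derivatives by
semicolons. Then $2A_{ik}=2\ip{\II_{ij}}{\II_{jk}}-\ip H{\II_{ik}}$, and the
Codazzi equation gives $\II_{jk;i}=\II_{ij;k}$ and $\II_{ij;i}=H_{;j}$. By the
product rule,
\begin{align*}
 2A_{ik;i}
 &=2\ip{H_{;j}}{\II_{jk}}+2\ip{\II_{ij}}{\II_{ij;k}}
   -\ip{H_{;i}}{\II_{ik}}-\ip H{H_{;k}}\\
 &=\bigl(\norm{\II}^2-\tfrac12\norm H^2\bigr)_{;k}+\ip{H_{;i}}{\II_{ik}}
 =(\mathcal C_M)_k .
\end{align*}
Thus $\Div_MA=\tfrac12\mathcal C_M=g_M^{\mathrm{inh}}$, which proves
\eqref{eq:main}.
\end{proof}

\begin{remark}[Conditional variance]
The variance estimate of \citet[Theorem~4.2]{rawal} follows from the same lemmas.
By \eqref{eq:expansions}, $w_z(0)=q(z)$. So the density $\norm{P_T(z)x}^2w_z(x)$
vanishes at $0$ and has Laplacian $2d\,q(z)$ there. Lemma~\ref{lem:gauss}, applied
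to the measure $\norm{P_T(z)x}^2\,d\nu_z$, gives
\[
 \E\bigl[\norm{T_\sigma}^2\mid\pi(X)=z\bigr]
 =\frac{d\,\sigma^2q(z)+O(\sigma^4)}{\sigma^4f_\sigma(z)}
 =\frac d{\sigma^2}+O(1).
\]
Since $r_\sigma=O(1)$, we get $\Var(T_\sigma\mid\pi(X)=z)=d/\sigma^2+O(1)$
uniformly in $z$, where $\Var$ is the trace of the covariance.
\end{remark}

\end{document}
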